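# On the Number of Steps of k-Greedy Equivalence Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many steps the $k$-greedy equivalence search algorithm (KES) takes to learn a Bayesian network (BN) over $n$ variables in the large sample limit. Under faithfulness, even with hidden and selection variables, we prove that the expected number of steps is $O(n^3\log n)$ uniformly in $k$, and $O(n^2)$ for every fixed $k>0$. Neither sparsity nor strong dependencies are assumed. Under the weaker composition property, we prove that there is a sharp threshold at $k=1/2$. The expected number of steps is polynomial for $k\ge 1/2$, and it can be $2^{\Omega(\sqrt n)}$ for every fixed $k<1/2$.

## 1 INTRODUCTION

Many algorithms learn BNs by local search over equivalence classes of graphs. The greedy equivalence search algorithm (GES) adds arcs in one phase and removes arcs in another, so it takes at most $n(n-1)$ steps (Chickering 2002). Nielsen et al. (2003) propose KES, which mixes both operations and moves to the best model in a random fraction $k$ of the improving neighbors. For $k=0$ it picks an improving neighbor uniformly and is called the stochastic equivalence search algorithm (SES). They show that KES keeps the asymptotic guarantees of GES for every $k$, both under faithfulness and under composition. However, their termination argument only uses that there are finitely many models. We ask how many steps the randomness costs.

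Related work does not answer this question. Chickering and Meek (2002), Castelo and Kočka (2003), Nazaret and Blei (2024) and Ejaz and Bareinboim (2025) prove the correctness of searches that mix additions and removals. Chickering and Meek (2015) bound the score evaluations of a restricted two-phase search. The closest result that we know of is by Zhou and Chang (2023), who prove rapid mixing of a random walk on equivalence classes. They use Gaussian data, degree constraints on the search space, additional swap moves and a lower bound on the signal strength.

We obtain the following bounds on the worst case expected number of steps for fixed $k$.

| Assumption | $k=0$ | $0<k<1/2$ | $k=1/2$ | $k>1/2$ |
|---|---|---|---|---|
| Faithfulness | $O(n^3\log n)$ | $O(n^2)$ | $O(n^2)$ | $O(n^2)$ |
| Composition | $2^{\Omega(\sqrt n)}$ | $2^{\Omega(\sqrt n)}$ | $O(n^4)$ | $O(n^2)$ |

The upper bounds hold from any starting model, and the lower bounds hold from the empty graph.

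Section 2 fixes the notation and the large sample regime. Section 3 treats faithfulness and Section 4 treats composition. Section 5 discusses the scope of the results.

## 2 BASIC CONCEPTS

Let $p$ be a distribution over a set $V$ of $n\ge2$ discrete variables. In a directed acyclic graph (DAG) $G$, we write $Pa(Y)$ for the parents of $Y$, $Fa(Y)=Pa(Y)\cup\{Y\}$ for its *family*, and $Pre(Y)$ for its predecessors in a fixed causal order. The *model* $M(G)$ consists of the distributions with $Y\perp Pre(Y)\setminus Pa(Y)\mid Pa(Y)$ for all $Y$. An arc $X\to Y$ is *covered* if $Pa(Y)=Fa(X)$. Two DAGs have the same model iff covered arc reversals lead from one to the other (Chickering 1995).

A walk is *connecting given* $S$ if its colliders are in $S$ and its other interior nodes are not. Two nodes are d-connected given $S$ iff such a walk joins them (Shachter 1998). A shortest such walk visits no node more than twice, since we could cut it between two arrivals of the same type.

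We call $p$ *faithful with hidden and selection variables* if there are a DAG $D$ over a superset of $V$ and a set $\Sigma$ of nodes outside $V$ such that $W\perp W'\mid S$ in $p$ iff $S\cup\Sigma$ d-separates $W$ from $W'$ in $D$. This covers faithfulness to DAGs and to undirected graphs. It implies the *composition property*: if $W\not\perp W'\mid S$, then $X\not\perp X'\mid S$ for some $X\in W$ and $X'\in W'$.

The *neighbors* of a model are obtained by adding or removing an arc $X\to Y$ in any of its DAGs. We give this change the *label* $(X,Y|S)$, where $S$ is the set of the other parents of $Y$. The *gain* of an addition is the conditional mutual information $I_p(X;Y|S)$, in bits. With $N$ cases, the addition changes the BIC score by a term proportional to $N$ times the empirical gain, minus a term proportional to $\log N$ times the number of new parameters. The first term is bounded in probability when the gain is zero. Hence, with probability tending to one:

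* **(P1)** An addition improves the score iff $X\not\perp Y\mid S$. A removal improves it iff $X\perp Y\mid S$.
* **(P2)** Improving additions score higher than improving removals.
* **(P3)** Improving additions with larger gains score higher, and so do improving removals that save more parameters.

We assume these properties throughout. The remaining comparisons are arbitrary, and the upper bounds do not use (P3).

A *move* is an improving addition or removal. When $b>0$ neighbors improve the score, KES samples $c=\max(1,\lceil kb\rceil)$ of them uniformly without replacement and goes to the best one. It starts at the empty graph and stops when $b=0$. We denote its number of steps by $T$.

**Theorem 1** *(Nielsen et al. 2003, Theorems 3 and 4) If $p$ satisfies composition, then KES returns a model that is minimal among those containing $p$. If $p$ is faithful to a DAG $G$ over $V$, this model is $M(G)$.*

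Let $\tau$ be the first time at which the current model contains $p$. Under composition, an improving addition exists at every time before $\tau$. From time $\tau$ on, every move is a removal that keeps $p$ in the model. Thus $T\le\tau+\binom n2$.

## 3 KES UNDER FAITHFULNESS

There are two obstacles to a polynomial bound. The gains may be arbitrarily small, and the useful moves may be hidden among exponentially many neighbors.

To handle the first, we replace the score by a potential that depends only on the graph $D$. Mohammadi et al. (2018) represent d-separation by sums of matroids attached to connecting paths. We use a weighted version of their idea, together with the logarithmic rescaling of multiplicative drift analysis (Doerr et al. 2012). Let $\Lambda=48n\ln(2n)$.

**Lemma 1** *Let $p$ be faithful with hidden and selection variables. There is a function $\Psi$ from models to $[0,\Lambda]$ that no move increases. If $p\notin M$, then the decreases of $\Psi$ along the improving additions at $M$ sum to at least 1.*

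**Proof:** We may replace $D$ by the canonical DAG of its ancestral graph, which induces the same independencies over $V$ (Richardson and Spirtes 2002, Theorem 4.18 and Section 6). Then every node has at most $n$ neighbors, and no two nodes outside $V$ are adjacent.

Let $\Gamma$ be the set of walks in $D$ that visit no node more than twice. Give a walk with $j$ arcs the weight $(2n)^{-j}$. A walk of $\Gamma$ with both ends in $V$ has weight at least $\varepsilon=(2n)^{-4n}$. By counting extensions at both ends, the walks that contain a given subwalk weigh in total at most $(\sum_{i\ge0}2^{-i})^2=4$ times its weight.

For $\gamma\in\Gamma$, place a bit at each position of $\gamma$. A position into which no arc of the walk points gets an independent fair bit. Any other position gets the sum modulo 2 of the bits at the adjacent positions that point into it. The value of a node is the tuple of bits at its positions. This defines a distribution $q_\gamma$ with three properties.

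1. It factorizes according to $D$.
2. If $\gamma$ connects $X$ and $Y$ given $S\cup\Sigma$, then $I_{q_\gamma}(X;Y|S\cup\Sigma)\ge1$. Indeed, the conditioning reveals exactly the sums of consecutive fair bits, so the first bit stays uniform and determines the last.
3. $I_{q_\gamma}(Y;W|S\cup\Sigma)\le2$. By d-separation among the positions, it is zero unless a subwalk of $\gamma$ connects $Y$ with a node of $W$ given $S\cup\Sigma$.

Let $h(W)$ be the weighted sum over $\Gamma$ of the entropies of $W$ given $\Sigma$ under $q_\gamma$. Let $J$ be the corresponding weighted sum of conditional mutual informations. Charge each walk that contributes to $J(Y;W|S)$ to a subwalk as in property 3. Property 2 and the bound on extensions give

$$J(Y;W|S)\le 8\sum_{X\in W}J(X;Y|S).\tag{1}$$

Charging instead to the trivial walk $Y$ gives $J(Y;W|S)\le8$. Now define

$$\Phi(G)=\sum_Y\big[h(Fa(Y))-h(Pa(Y))\big]-h(V)=\sum_YJ\big(Y;Pre(Y)\setminus Pa(Y)\,\big|\,Pa(Y)\big)\le 8n.$$

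The first expression is invariant under covered arc reversals, so $\Phi$ depends only on the model. An addition labeled $(X,Y|S)$ decreases $\Phi$ by $J(X;Y|S)$. By property 1, this is zero when $X\perp Y\mid S$ in $p$. Thus improving removals preserve $\Phi$, and additions that decrease $\Phi$ are improving.

If $p\notin M(G)$, then $\Phi(G)\ge\varepsilon$ by property 2. The additions $X\to Y$ with $X\in Pre(Y)\setminus Pa(Y)$ lead to distinct models. By (1), their decreases sum to at least $\Phi(G)/8$.

If $p\in M(G)$, then $\Phi=0$ and we set $\Psi=0$. Otherwise we set $\Psi=8(1+\ln(\Phi/\varepsilon))\le\Lambda$. Decreasing $\Phi$ by a fraction $x$ decreases $\Psi$ by at least $8x$, which proves the lemma. □

The second obstacle is handled by a fact about the search space alone: every long path must often use one of a few special neighbors.

**Lemma 2** *Each model has a set of at most $4n^2$ neighbors, called tight, such that any $t$ consecutive steps between neighbors include at least $(t-n)/3$ steps to a tight neighbor.*

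**Proof:** Let $\delta_S$ denote the unit vector indexed by $S\subseteq V$, and let $w=\sum_Y(\delta_{Fa(Y)}-\delta_{Pa(Y)})$. Up to sign and translation this is the standard imset, and two DAGs have the same $w$ iff they have the same model (Studený 2005, Chapter 7). Clearly $\|w\|_1\le2n$. A step labeled $(X,Y|S)$ changes $w$ by

$$\pm(\delta_{S\cup\{X,Y\}}+\delta_S-\delta_{S\cup\{X\}}-\delta_{S\cup\{Y\}}).$$

These four sets are the corners of a square in the cube of subsets of $V$. Call the step tight if $|w|$ decreases at two or more corners. A tight step decreases $\|w\|_1$ by at most 4, and any other step increases it by at least 2. So $x$ tight steps out of $t$ satisfy $2(t-x)-4x\le2n$.

It remains to count the tight neighbors. The square and one corner where $|w|$ decreases determine the step. Two such corners that are opposite are both families or both parent sets, and they determine the square. This gives at most $n(n-1)$ steps.

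Two such corners that are adjacent are a family $Fa(Y)$ and a parent set $P$ that differ in one element. If $Y\notin P$, then $P=Pa(Y)$. If $Y\in P$, then $Y$ is one of the last two elements of $P$ in the causal order. So there are at most $3n$ such pairs, and each lies in $n-1$ squares. □

**Theorem 2** *Let $p$ be faithful with hidden and selection variables. For every $k\in[0,1]$ and every starting model,*

$$E[T]\le n(n-1)+96\,n\ln(2n)\cdot\min\{(1-k)/k,\ 48n^2\}.$$

**Proof:** Consider a time $t<\tau$ with $b$ moves, of which $d<b$ are removals. By (P2), an addition is chosen whenever it is the only addition in the sample. So each improving addition has probability at least $s_t=\binom d{c-1}/\binom bc$. By Lemma 1, $\Psi$ decreases in expectation by at least $s_t$. Hence

$$E\sum_{t<\tau}s_t\le\Lambda.\tag{2}$$

Let $k>0$. A removal can be chosen only if $c\le d$, and then this has probability

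$$\binom dc\Big/\binom bc=s_t\,\frac{d-c+1}{c}\le s_t\,\frac{b-c}c\le s_t\,\frac{1-k}k.$$

Before $\tau$, additions outnumber removals by at most $\binom n2$. So (2) gives $E[T]\le n(n-1)+2\Lambda(1-k)/k$. This proves the theorem for $k>1/(48n^2)$.

Now let $k\le1/(48n^2)$. Each move has probability at most $c/b$. If $c=1$, then $c/b=s_t$. If $c\ge2$, then $c/b<2k$. So a tight step has probability at most $4n^2(s_t+2k)$. Lemma 2 and (2) give

$$E[\tau]\le n+12n^2(\Lambda+2kE[\tau])\le n+12n^2\Lambda+E[\tau]/2.$$

No model is visited twice, so $E[\tau]$ is finite. Thus $E[\tau]\le2n+24n^2\Lambda$, and $E[T]\le n(n-1)+96n^2\Lambda$. □

## 4 KES UNDER COMPOSITION

When $k\ge1/2$, counting arcs is enough.

**Theorem 3** *Let $p$ satisfy composition. From every starting model, $E[T]=O(n^2/(2k-1))$ if $k>1/2$, and $E[T]=O(n^4)$ if $k=1/2$.*

**Proof:** Before $\tau$, some improving addition exists, and it is sampled with probability at least $k$. By (P2), the number of arcs $e$ grows by one with probability at least $k$, and otherwise it falls by one. So $e$ has drift at least $2k-1$, and $e^2$ has drift at least 1. Both bounds follow from $0\le e\le\binom n2$. □

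This simple argument identifies the exact threshold.

**Theorem 4** *For every fixed $k\in[0,1/2)$ and all large $n$, there is a distribution satisfying composition for which KES, started at the empty graph, has $E[T]\ge2^{\Omega(\sqrt n)}$.*

We prove the theorem for $k>0$ in Section 4.2 and for $k=0$ in Section 4.3. Both constructions have $O(m^2)$ variables and take $2^{\Omega(m)}$ expected steps. Other values of $n$ are reached by adding independent variables.

Composition always leaves a short route to the end of the search. We make this route a long sequence of additions that is repeatedly reset. Friedmann et al. (2011) use resets in a similar way against randomized simplex rules.

### 4.1 BUILDING BLOCKS

We build $p$ from independent *layers*, each variable being the tuple of its values in the layers. Conditional mutual informations add over layers, so a dependence holds in $p$ iff it holds in some layer. A layer of *weight* $j$ stands for $j$ independent copies.

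The *parity layer* on a set $E$ gives its members fair bits conditioned on an even sum. In it, $I(W;W'|S)=1$ if $E\subseteq W\cup W'\cup S$ and $E$ meets both $W$ and $W'$. Otherwise $I(W;W'|S)=0$. If $|E|=2$, we call the two members *tied*. An arc between tied variables is never removed.

Let $f$ be a nondecreasing integer function on the subsets of a set $U$, with $f(\emptyset)=0$, and let $Y\notin U$. The *sharing layer* of $f$ follows Ito et al. (1987). The variable $Y$ holds $f(U)$ fair bits. For every $j\geq 1$ and every $S\subseteq U$ with $f(S)\ge j$, the members of $S$ receive fresh bits, uniform subject to summing to the $j$-th bit of $Y$. Then a set $S$ determines the first $f(S)$ bits and is independent of the rest. Thus

$$I(Y;W|S)=f(S\cup W)-f(S)\qquad\text{for } W,S\subseteq U.$$

Call $f$ *local* if $f(S\cup W)>f(S)$ implies $f(S\cup\{u\})>f(S)$ for some $u\in W$. This is the locality axiom of Sharir and Welzl (1992).

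Finally, take $m$ pairs of *twins*. A *transversal* contains one twin from each pair and is coded by $x\in\{0,1\}^m$. Let $P_t$ be the transversal whose partial sums $x_1,x_1+x_2,\ldots$ modulo 2 are the binary digits of $t$, most significant first. This is the Gray code order of the cube of Klee and Minty (1972). Consecutive transversals differ in one pair, and $t<2^{m-1}$ iff $x_1=0$. Moreover:

* **(G)** If $t'>t$, then switching in $P_t$ only the first pair where it differs from $P_{t'}$ gives a transversal later than $P_t$.

### 4.2 THE CASE $0<k<1/2$

**The function.** Let $U=\mathcal X\cup L$, where $\mathcal X$ consists of $m$ pairs of twin variables and $L=(L_1,\ldots,L_m)$ is the *lock*. Let $R_t=P_{t-1}\cup P_t$. For $P\subseteq\mathcal X$, set $F_0(P)=F_1(P)=(2^m+1)|P|$, with the exceptions

$$F_0(P_t)=F_0(R_t)=(2^m+1)m+t+1,\qquad F_1(P_t)=F_1(R_{t+1})=(2^m+1)m+2^m-t.$$

Adding an element strictly increases $F_0$, except from $P_t$ to $R_t$. It strictly increases $F_1$, except from $P_{t-1}$ to $R_t$.

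For $K\subsetneq L$, read $L$ forwards if $F_0(P)$ is even and backwards if it is odd. The longest initial segment contained in $K$ is called *protected*, and $\lambda$ is its length. Define

$$f(P\cup K)=mF_0(P)+\lambda\quad(K\ne L),\qquad f(P\cup L)=2\omega(F_1(P)+1),$$

where the integer $\omega$ exceeds all values of the first kind. Then $f$ is nondecreasing. It is also local. Indeed, a set of new elements none of which increases $f$ contains at most one member of $\mathcal X$, and it omits the first missing member of $L$.

**The distribution.** Add variables $Y$, $Z$ and $A$, and let $\Omega=f(U)+1$. The layers are the following.

* With weight 1: the sharing layer of $f$, and the parity layers on the sets $\{Z,L_i\}$.
* With weight $2\Omega$: the parity layers on all pairs in $U$, on $\{A,Z\}$, on $\{Z,Y\}$ and on the sets $\{A,Z,L_i\}$.
* With weight $2\Omega$: for each pair of twins, a *twin layer* in which $Y$ and $Z$ hold independent fair bits and both twins hold their sum.
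* *Fillers*, which are disjoint tied pairs of new variables. There are $Cm^2$ of weight $\Omega$ and $C^2m^2$ of weight $\omega$, for a large constant $C=C(k)$. Each offers a single addition.

We raise the weights of the layers on $\{A,Z\}$, $\{A,Z,L_1\}$, $\{Z,Y\}$ and of the first twin layer. They become the four heaviest in this order, and each weight exceeds the total entropy of all lighter layers. We also give $Z$ enough private fair bits that it has more states than $U$ has configurations.

To check composition, let $W\not\perp W'\mid S$ in some layer. We may assume that no tied pair is split between $W$ and $W'$.

* In the layer on $\{A,Z,L_i\}$, this forces $Z\in S$, and $A,L_i$ is a dependent pair.
* In the sharing layer, one side meets $U\cup\{Y\}$ only in $Y$, and locality applies.
* In a twin layer, $S$ contains neither twin, some twin $X$ lies in $W$, say, and $\{Y,Z\}\subseteq W'\cup S$. If $Y\in S$, then $Z\in W'$ and $X,Z$ is a dependent pair. Otherwise $X,Y$ is one, because $S$ contains no transversal and so $X$ increases $f$.

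**The cycle.** Ignoring the fillers, call a DAG *regular* if it consists of a complete DAG on $U$, the arcs $A\to Z\to Y$, all arcs $L_i\to Z$, arcs into $Y$ from $P\cup K$, and arcs from $Y$ to $\mathcal X\setminus P'$. We require that $K\subseteq L$ with $|K|<m/2$, that $\mathcal X\setminus P'$ comes last in $U$, and that $(P,P')$ occurs for some $t$ in

$$(P_{t-1},P_{t-1})\to(P_{t-1},R_t)\to(R_t,R_t)\to(P_t,R_t)\to(P_t,P_t).\tag{3}$$

No arc at $Z$ or $Y$ is covered. So the equivalent DAGs arise by reordering $P'\cup L$ and $\mathcal X\setminus P'$ separately.

All moves concern arcs between $Y$ and $U$. The other adjacent pairs are tied. Among the other nonadjacent pairs, $A,L_i$ would need $Z$ in the conditioning set. A pair $X,Z$ with $X\in\mathcal X$ would need $Y$ in it without the twin of $X$. Neither is possible.

An arc $X\to Y$ with $X\in\mathcal X$ is judged by $F_0$. An arc $Y\to X$ is judged by $F_1$, because acyclicity forces $P\cup L\subseteq Pa(X)$. Its removal also has $P'\subseteq Pa(X)$. The exceptions in $F_0$ and $F_1$ therefore leave exactly one move between $Y$ and $\mathcal X$, namely the next step in (3). We call it the *cycle move*. In turn, these moves remove $Y\to X$, add $X\to Y$, remove $X'\to Y$ and add $Y\to X'$, where $X$ and $X'$ are twins. The second one changes the parity of $F_0$, and we call it a *flip*.

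The remaining moves are one *lock addition*, which extends the protected segment, and one *lock removal* for each unprotected member of $K$. Since $Z$ has so many states, every lock removal outranks the removal of $Y\to X$ by (P3). Removing a parent $u$ of $Y$ saves a number of parameters proportional to $1-1/r_u$, where $r_u$ is its number of states. We therefore pad the lock variables with private bits, before padding $Z$, so that each has more states than any twin. Then a cycle removal is always the worst move.

**The lock is not completed.** Suppose the DAG is regular and all filler arcs are present. Let $\Theta=|K|+1$ if the cycle move is an addition, and $\Theta=|K|$ otherwise. Lock additions and cycle removals increase $\Theta$ by one. The other moves decrease it by one.

Let $d$ be the number of lock removals, so that $b=d+2$. Fix an integer $d_0>1/k$ with $k+1/d_0<1/2$, and call a state *slack* if $d<d_0$. In any other state $c\ge2$, so the worst move is never chosen. There, $\Theta$ increases with probability at most $c/b\le k+1/d_0<1/2$.

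Divide time into windows of $H=\lfloor m/11\rfloor$ steps. We claim that a window starting with $\Theta\le4H$ ends with $\Theta\le4H$, except with probability $2^{-\Omega(m)}$. This is trivial if it starts with $\Theta\le3H$. Otherwise, $2H\le|K|\le5H<m/2$ throughout the window.

Each sample misses the lock addition with probability at least $1/3$, since $c\le\lceil b/2\rceil$. Starting in a slack state, $d_0+4$ consecutive misses force a flip from a slack state. This flip unprotects more than $2H-d_0$ variables. The new protected segment cannot reach them, because both segments are shorter than $m/2$. At most $H$ of them are removed during the window. Another flip would require a cycle removal, and hence a slack state. So, for large $m$, no later state in the window is slack.

The number of slack states in the window therefore has a geometric tail, with parameters depending only on $k$. All other steps have negative drift bounded away from zero. Azuma's inequality proves the claim.

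By a union bound, if we start with $\Theta\le4H$ and $t\le2^{m-1}+m$, then KES continues for $2^{\Omega(m)}$ steps with probability $1-o(1)$.

**Reaching the cycle.** As $b\to\infty$, the $j$-th best move is chosen with probability tending to $k(1-k)^{j-1}$. The fillers make $b$ large. Let $X_1$ be the member of the first pair in $P_0$. The four heaviest layers put $A\to Z$, $L_1\to Z$, $Z\to Y$ and $X_1\to Y$, in turn, among the three best moves. So these are the first four moves with probability bounded away from zero. Afterwards, no arc at $Z$ or $Y$ is covered as long as $A$ and $Z$ have one child each.

We now use two facts. The best move is chosen with probability at least $k$. While $\sqrt m$ fillers of some weight remain, a move with smaller gain, or a removal, is chosen with probability at most $(1-k)^{\sqrt m}$. For large $C$, the following then happens with probability $1-o(1)$.

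1. The additions with gain above $\Omega$ are exhausted within $O(m^2/k)$ steps, and the only other moves made meanwhile are fillers. These additions are the arcs inside $U$, the arcs $L_i\to Z$, and the arcs $X\to Y$ for which neither twin is yet a parent of $Y$. So $U$ becomes complete and $Pa(Y)=\{Z\}\cup P_t$ for some $t<2^{m-1}$.
2. The additions with gain above $\omega$ are exhausted within $O(Cm^2/k)$ further steps, and again the only other moves are fillers. Apart from fillers, these additions are arcs $Y\to X$ with $X\in\mathcal X\setminus P_t$. Throughout, some equivalent DAG has $P_t\cup L$ first in $U$, since the nodes before the first child of $Y$ can be reordered. In it, every missing arc $Y\to X$ has gain at least $2\omega$, unless $X\in R_{t+1}$ and $X$ directly follows $P_t\cup L$. So this stage ends in a regular DAG with $K=\emptyset$.
3. Only fillers are added until about $\sqrt m$ remain. The rest are added within $O(\sqrt m)$ steps, because at most one move outranks them, and so one of them is chosen with probability at least $k/3$.

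We end with $|K|=O(\sqrt m)$ and $t\le2^{m-1}+O(\sqrt m)$. This proves Theorem 4 for $k>0$. □

### 4.3 THE CASE $k=0$

SES ignores the sizes of the gains, so fillers cannot steer it. We instead trap the parent set of a single node.

**The function.** Let each of the $2m$ twins now be an ordered *block* of $8m$ variables, and let $U$ be their union. Set $P_t=\emptyset$ for $t$ outside $[0,2^m-1]$. A block is *full* in $S\subseteq U$ if it is contained in $S$. The *level* of $S$ is the largest $t\in[-1,2^m-1]$ such that all blocks of $P_t$ are full.

At level $t$, the blocks of $P_{t+1}\setminus P_t$ are *next*, the block of $P_{t-1}\setminus P_t$, if any, is *released*, and the other blocks outside $P_t$ are *idle*. Blocks are read forwards at even levels and backwards at odd levels. Let $g(S)$ count the members of $S$ in next blocks, plus the length of the longest initial segment in $S$ of each idle block. Let $f(S)$ be the lexicographic rank of the pair $(t,g(S))$, starting from zero.

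This function is nondecreasing. For locality, suppose that no member of $W$ increases $f(S)$. Then adding $W$ changes no term of $g$, and it fills no block except possibly the released one. If the level rose, (G) would give a later transversal that is full in $S\cup W$ and differs from $P_t$ in one block. This block is not the released one, which would give $P_{t-1}$. So that transversal was already full in $S$, a contradiction.

**Lemma 3** *Start with $S=\emptyset$ and repeatedly draw $u\in U$ uniformly. Add $u$ if this increases $f$, and remove it if this preserves $f$. With probability $1-o(1)$, $S$ visits every level.*

**Proof:** We maintain that, on arrival at level $t$, every block outside $P_t\cup P_{t-1}$ misses at least $2m$ variables of its front half. This holds for $t=-1$. Let the phase last until all variables missing from the next blocks have been drawn. There are two bad events.

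The first is that some idle block receives $2m$ additions during the phase. An idle block has at most one addable variable at a time. So it receives $2m$ additions before a given variable of a next block is drawn with probability at most $4^{-m}$.

The second is that, in some idle or released block, fewer than $2m$ of the $4m$ rear variables are drawn during the phase. Order these variables and $2m$ missing variables of a next block by their first draws. The event requires the last $2m$ to be rear variables, which has probability at most $(2/3)^{2m}$.

If neither event occurs, then no idle block fills its front half. So rear variables of idle and released blocks are never added, and they are absent once drawn. The phase ends at level $t+1$, where the rear halves become front halves, and the invariant holds. Over all phases, the failure probability is at most $\mathrm{poly}(m)\,2^m(4/9)^m=o(1)$. □

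**The distribution.** Add $Y$ and $Q=\{A_1,\ldots,A_l\}$, where $l=\lceil\log_2|U|\rceil+2$. The layers are the following.

* The sharing layer of $f$, with each bit masked by adding $l$ fresh fair bits, one held by each $A_j$. Any set of variables omitting some $A_j$ is mutually independent in this layer. Given $Q$, the masks have no effect.
* The parity layers on all segments, of length at least two, of the sequences $(u,A_1,\ldots,A_l)$ for $u\in U\cup\{Y\}$.
* The parity layers on $Q\cup\{u,u'\}$ for distinct $u,u'\in U$.
* For each node of $Q\cup\{Y\}$, two new *anchor* variables tied to it.

To check composition, let $W\not\perp W'\mid S$ in some layer. The anchor layers are trivial. In a segment layer, a minimal subsegment meeting both sides has a dependent pair as its ends. The other layers require $Q\subseteq W\cup W'\cup S$. If $Q\not\subseteq S$, then some segment layer also shows the dependence. If $Q\subseteq S$ and both sides meet $U$, then a layer on $Q\cup\{u,u'\}$ gives the pair. In the remaining case, one side meets $U\cup\{Y\}$ only in $Y$, and locality applies.

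**The run.** Consider the following $O(l^2)$ moves. First, each node of $Q\cup\{Y\}$ in turn receives its two anchors as parents. Then each $A_j$ receives $A_{j-1},\ldots,A_1$, and $Y$ receives $A_1,\ldots,A_l$. Every model on the way has at most two DAGs. So SES starts with these moves with probability at least $(2n^2)^{-O(l^2)}=2^{-O(\log^3m)}$.

Call it an *accident* if some $u\in U$ gets all of $Q$ as parents. Before an accident, the layers allow only these moves:

* adding $u\to A_j$, if this creates no cycle;
* adding $A_j\to u$, if this creates no cycle and $A_1,\ldots,A_{j-1}$ are parents of $u$;
* adding or removing $u\to Y$, by the rule of Lemma 3 with $S=Pa(Y)\cap U$.

Because of the anchors, no arc is covered. So these moves give distinct models and are equally likely.

Before an accident, $Y$ is a sink and is the only child of $A_l$. So the addition $u\to A_l$ stays available until it is made, and it then rules out an accident at $u$. At most one arc into $u$ is available at a time, and an accident needs $l$ of them. Hence an accident has probability at most $|U|2^{-l}\le1/4$.

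Until an accident, the successive values of $Pa(Y)\cap U$ follow the process of Lemma 3. Thus $E[T]\ge2^{-O(\log^3m)}(3/4-o(1))2^m$. This completes the proof of Theorem 4. □

## 5 CONCLUSIONS

Under faithfulness, the randomness in KES costs few steps. Any $k\ge(\log n)/n$ keeps the $O(n^2)$ bound of GES, and even SES exceeds that bound by a factor of at most $O(n\log n)$. Under composition alone, a fixed $k$ guarantees a polynomial expected number of steps iff $k\ge1/2$. So the two assumptions, which both make KES correct, differ sharply in what they say about its speed.

Our results count steps in the large sample limit. They do not bound the work within a step or the amount of data required. The distributions in Theorem 4 use variables with very many states. We do not know whether binary variables suffice there, or whether the bound $O(n^3\log n)$ for SES is tight.

## References

Castelo R. and Kočka T. (2003). On Inclusion-Driven Learning of Bayesian Networks, *Journal of Machine Learning Research*, 4, pp. 527-574.

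Chickering D. M. (1995). A Transformational Characterization of Equivalent Bayesian Network Structures, *Proceedings of UAI*, pp. 87-98.

Chickering D. M. (2002). Optimal Structure Identification with Greedy Search, *Journal of Machine Learning Research*, 3, pp. 507-554.

Chickering D. M. and Meek C. (2002). Finding Optimal Bayesian Networks, *Proceedings of UAI*, pp. 94-102.

Chickering D. M. and Meek C. (2015). Selective Greedy Equivalence Search: Finding Optimal Bayesian Networks Using a Polynomial Number of Score Evaluations, arXiv:1506.02113.

Doerr B., Johannsen D. and Winzen C. (2012). Multiplicative Drift Analysis, *Algorithmica*, 64, pp. 673-697.

Ejaz A. and Bareinboim E. (2025). Less Greedy Equivalence Search, arXiv:2506.22331.

Friedmann O., Hansen T. D. and Zwick U. (2011). Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm, *Proceedings of STOC*, pp. 283-292.

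Ito M., Saito A. and Nishizeki T. (1987). Secret Sharing Scheme Realizing General Access Structure, *Proceedings of IEEE Globecom*, pp. 99-102.

Klee V. and Minty G. J. (1972). How Good Is the Simplex Algorithm?, *Inequalities III*, pp. 159-175.

Mohammadi F., Uhler C., Wang C. and Yu J. (2018). Generalized Permutohedra from Probabilistic Graphical Models, *SIAM Journal on Discrete Mathematics*, 32, pp. 64-93.

Nazaret A. and Blei D. (2024). Extremely Greedy Equivalence Search, *Proceedings of UAI*, arXiv:2502.19551.

Nielsen J. D., Kočka T. and Peña J. M. (2003). On Local Optima in Learning Bayesian Networks, *Proceedings of UAI*, pp. 435-442, arXiv:1212.2500.

Richardson T. and Spirtes P. (2002). Ancestral Graph Markov Models, *Annals of Statistics*, 30, pp. 962-1030.

Shachter R. D. (1998). Bayes-Ball: The Rational Pastime, *Proceedings of UAI*, pp. 480-487.

Sharir M. and Welzl E. (1992). A Combinatorial Bound for Linear Programming and Related Problems, *Proceedings of STACS*.

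Studený M. (2005). *Probabilistic Conditional Independence Structures*, Springer, London.

Zhou Q. and Chang H. (2023). Complexity Analysis of Bayesian Learning of High-Dimensional DAG Models and Their Equivalence Classes, *Annals of Statistics*, 51, arXiv:2101.04084.
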